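\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{Asymptotic Capacity of $L$-Layer $N$-Relay Symmetric Gaussian Networks with Balanced Weak Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niesen and Diggavi showed that the capacity of the symmetric Gaussian diamond network is within a constant of the cut-set bound, whatever the number $N$ of relays. We consider the symmetric network with $L$ layers of $N$ relays. For arbitrary layer gains we prove a new upper bound on the capacity and give a coding scheme whose loss does not grow with $L$. Suppose that the network is balanced, in that all $L+1$ cuts between adjacent layers have the same value $\frac12\log(1+NP)$, and that $P\le1$. The two bounds then determine the capacity to within $O(\log 2D)$ nats and a relative error $O(D^{-1}\log 2D)$, where $D=\min\{L+1,\lceil\log N\rceil\}$. In particular, if $L+1\ge\log N$, the capacity is asymptotic to $\frac P2\log N$. In this regime the cut-set bound has a strictly larger leading term for every fixed $P<1$, by a factor that tends to $e$ as $P\to0$. Over all layer gains, the largest gap to the cut-set bound grows linearly in $D$. We also find the leading term of the capacity for i.i.d.\ normalized gains bounded away from zero and infinity, when $L/\log N\to\infty$ and $\log L/\log N$ has a finite limit.
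\end{abstract}

\section{Introduction}
In the Gaussian parallel relay network of Schein and Gallager \cite{SchGal00}, a source reaches a destination through one layer of relays that cannot talk to each other. Its capacity is unknown. For $N$ relays with symmetric gains, Niesen and Diggavi \cite{NieDig13} approximated it to within additive and multiplicative constants that do not depend on $N$. Their upper bound is the cut-set bound, and their scheme is the bursty amplify-and-forward scheme of \cite{Sch01}.

Thakor and Abbas \cite{ThaAbb16} proposed the extension to $L$ layers of $N$ relays, with one common gain between each pair of adjacent layers. They derived cut-set type bounds for $L=2$. They left open the case of general $L$ and the size of the gap to achievable rates, in the hope that this gap is again small.

Earlier results do not settle the question. The general approximation of \cite{AveDigTse11} has a gap linear in the number of nodes. Kolte, \"Ozg\"ur and El Gamal \cite{KolOzgElG15} obtained gaps logarithmic in the depth for certain layered networks, but these grow at least linearly in $N$. Amplify-and-forward in layered networks was studied in \cite{MarGolMed12,AgnJagChe12}. On the converse side, the cut-set bound has been improved for networks with one or two relays \cite{WuOzg18,LiuOzg20,ElGGohNai22,GunLiuLiu26}. Parallel copies of such networks give a gap linear in the number of nodes \cite{CouOzg15,WuOzg18}, but these examples are not symmetric layered networks.

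To see what is at stake, let $P$ be the signal-to-noise ratio (SNR) at one relay when the previous layer transmits coherently. Decoding at every relay achieves $\frac12\log(1+P)$. If the relays of each layer could pool their observations, they would achieve $\frac12\log(1+NP)$. How much of this factor $N$ survives many layers without pooling?

In this paper we answer this question. Suppose that all cuts between adjacent layers have the value $\frac12\log(1+NP)$ with $P\le1$, and that $L+1\ge\log N$. We show that, as $N\to\infty$,
\begin{align}
C=\frac P2\bigl(\log N+O(\log\log N)\bigr),\label{eq:intro}
\end{align}
uniformly in $P$ and $L$. Thus at low SNR the factor $N$ becomes $\log N$, and it decreases no further however deep the network is. The cut-set bound misses the leading term. For $P=1/4$ it is asymptotic to $\frac14\log N$, while the capacity is asymptotic to $\frac18\log N$. Hence no bound derived from the cut-set bound can give a constant additive gap at all depths, however the correlation coefficients are optimized.

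The converse is an inequality for arbitrary gains and block codes. It follows the information carried by a layer at all resolutions at once, and shows that one hop acts on a transform of this function as differentiation. The coding scheme keeps almost all of the message below the noise level of any single relay. At each layer it amplifies a small part, so that this part can be decoded and rewritten without noise. We show that the two bounds meet to first order for balanced gains and for random gains. We do not determine the capacity for every sequence of gains.

Section II gives the model. Sections III and IV derive the upper and lower bounds. Section V combines them and compares the result with the cut-set bound. Section VI concludes, and three calculations are placed in the appendices.

\section{Network Model}
We use the model of \cite{ThaAbb16}. There are $L\ge1$ layers of $N\ge2$ relays, and $ij$ denotes relay $j$ of layer $i$. The source is layer $0$ and the destination is layer $L+1$. Hop $i$ joins layer $i-1$ to layer $i$ and has gain $r_i>0$. Over a block of length $T$, the received vectors are
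\begin{align*}
Y_{1j}&=\sqrt{r_1}\,X_0+Z_{1j},\\
Y_{ij}&=\sqrt{r_i}\,\textstyle\sum_{l=1}^N X_{(i-1)l}+Z_{ij},\qquad 2\le i\le L,\\
Y_{L+1}&=\sqrt{r_{L+1}}\,\textstyle\sum_{l=1}^N X_{Ll}+Z_{L+1},
\end{align*}
where the noises are independent standard Gaussian vectors in $\mathbb R^T$. A code for a uniform message $V$ consists of arbitrary measurable maps $X_0=g_s(V)$, $X_{ij}=g_{ij}(Y_{ij})$ and $\hat V=g_d(Y_{L+1})$. Every transmitted vector satisfies $\E\|X\|^2\le T$. Since the network is layered, causality does not affect the capacity $C$. We write $\bar C$ for the cut-set bound, optimized over all joint input distributions. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

It is convenient to use the normalized gains
\begin{align*}
P_1=r_1,\qquad P_i=N^2r_i\quad(2\le i\le L),\qquad P_{L+1}=Nr_{L+1}.
\end{align*}
Let $\bar X_i$ and $\bar Z_i$ be the averages of $X_{ij}$ and $Z_{ij}$ over $j$, with $\bar X_0=X_0$ and $\bar Z_{L+1}=Z_{L+1}/\sqrt N$. Put
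\begin{align*}
S_i=\sqrt{P_i}\,\bar X_{i-1},\qquad U_i=S_i+\bar Z_i,\qquad 1\le i\le L+1.
\end{align*}
Then $\E\|S_i\|^2\le TP_i$, relay $ij$ receives $S_i+Z_{ij}$, and $U_i$ is a sufficient statistic for everything that layer $i$ receives. Each $\bar Z_i$ has variance $1/N$ per coordinate, so the cut across hop $i$ has value $\frac12\log(1+NP_i)$. We call the network \emph{balanced} if all $P_i$ are equal.

A \emph{run} is a nonempty set $A=\{a,\ldots,b\}$ of consecutive hops. Define
\begin{align*}
G_A=\Bigl(N\prod_{i\in A}P_i\Bigr)^{1/|A|},\qquad D=\min\{L+1,\lceil\log N\rceil\},\qquad\kappa=1+\frac4N,
\end{align*}
and
\begin{align}
\varphi(u)=\max_{0<\delta\le1}\delta\log\frac u\delta=
\begin{cases}u/e,&0<u\le e,\\ \log u,&u\ge e.\end{cases}\label{eq:phi}
\end{align}

For one layer the following is known.
\begin{theorem}[Corollary 3, \cite{NieDig13}]
For $L=1$ and all $N,r_1,r_2$, bursty amplify-and-forward achieves the capacity to within $1.8$ bits and to within a factor of $14$.
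\end{theorem}

\section{An upper bound on the capacity of $L$-layer $N$-relay Gaussian networks}
Throughout this section $W$ and $W'$ are standard Gaussian vectors, independent of each other and of everything else, and $\mmse(X|\Omega)=\E\|X-\E[X|\Omega]\|^2$. We use two known facts about a random vector $X\in\mathbb R^n$ with finite second moment and side information $\Omega$. The conditional forms follow from the cited ones by averaging over $\Omega$.
\begin{itemize}
\item[(F1)] The derivative of $I(X;\sqrt\gamma X+W|\Omega)$ in $\gamma$ is $\frac12\mmse(X|\sqrt\gamma X+W,\Omega)$ \cite{GuoShaVer05}. In particular it is at most $\frac12\mmse(X|\Omega)$ and at most $n/(2\gamma)$.
\item[(F2)] The function $(\gamma_1,\ldots,\gamma_n)\mapsto I\bigl(X;\operatorname{diag}(\sqrt{\gamma_k})X+W\,\big|\,\Omega\bigr)$ is jointly concave on $[0,\infty)^n$ \cite[Section IV]{PayPal09}.
\end{itemize}

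The bound in \cite{NieDig13} rests on the observation that a few relays predict the sum transmitted by all of them. We need a version in which the predictor is a Gaussian observation of arbitrary quality. It is proved in Appendix \ref{ap:predict} by Gaussian smoothing, a tool used differently in the relay converse of \cite{LiuOzg20}.

\begin{lemma}\label{lem:predict}
For every code, every $1\le i\le L$ and every $\tau\ge1/N$,
\begin{align*}
\mmse\bigl(S_{i+1}\,\big|\,S_i+\sqrt\tau\,W,\ \bar Z_i\bigr)\le\kappa\tau P_{i+1}T.
\end{align*}
\end{lemma}

Fix $0<R<C$. By Fano's inequality there is a code with $I(V;\hat V)\ge TR$. Let $\Omega_i=(\bar Z_1,\ldots,\bar Z_{i-1})$, and define the information profile of layer $i$ as
\begin{align*}
J_i(\gamma)=\frac1T I\bigl(S_i;\sqrt\gamma\,S_i+W\,\big|\,\Omega_i\bigr).
\end{align*}
Note that $\Omega_i$ is independent of $V$, and that $\bar Z_i$ is independent of $(V,S_i,\Omega_i)$. Hence
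\begin{align*}
TR\le I(V;U_i)\le I(V;U_i|\Omega_i)\le I(S_i;U_i|\Omega_i)=TJ_i(N).
\end{align*}
Together with (F1), this gives for $1\le i\le L+1$
\begin{align}
J_i(\gamma)\le\tfrac12\gamma P_i,\qquad J_i(N/u)\ge R-\tfrac12\log u\quad(u\ge1).\label{eq:ends}
\end{align}

We compare successive profiles through the transform
\begin{align}
H_i(x)=\max_{0<\gamma\le N}\frac{J_i(\gamma)-x}{\gamma},\qquad x>0.\label{eq:H}
\end{align}
The maximum is attained, because the ratio is continuous and tends to $-\infty$ as $\gamma\downarrow0$. As a maximum of affine functions, $H_i$ is convex, and hence locally absolutely continuous.

\begin{lemma}\label{lem:hop}
For $1\le i\le L$ and every $x>0$ at which $H_i$ is differentiable,
\begin{align*}
H_{i+1}(x)\le-\tfrac12\kappa P_{i+1}H_i'(x).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\gamma$ attain the maximum in \eqref{eq:H}. Then $-1/\gamma$ is a subgradient of $H_i$ at $x$, so $H_i'(x)=-1/\gamma$. Fix $\gamma'\in(0,N]$. We gradually exchange an observation of layer $i$ for an observation of layer $i+1$. For $0\le t\le1$ let
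\begin{align*}
\Phi(t)=\frac1T I\Bigl(S_i,S_{i+1};\ \sqrt{(1-t)\gamma}\,S_i+W,\ \sqrt{t\gamma'}\,S_{i+1}+W'\,\Big|\,\Omega_{i+1}\Bigr).
\end{align*}
Additional conditioning on $\bar Z_i$ does not change $J_i$. Thus $\Phi(0)=J_i(\gamma)$ and $\Phi(1)=J_{i+1}(\gamma')$, and for $0<t<1$,
\begin{align*}
(1-t)J_i(\gamma)+tJ_{i+1}(\gamma')&\stackrel{(a)}{\le}\Phi(t)\\
&\stackrel{(b)}{\le}J_i((1-t)\gamma)+\frac{t\gamma'}2\cdot\frac{\kappa P_{i+1}}{(1-t)\gamma}\\
&\stackrel{(c)}{\le}(1-t)J_i(\gamma)+tx+\frac{t\gamma'}2\cdot\frac{\kappa P_{i+1}}{(1-t)\gamma}.
\end{align*}
Here (a) is (F2). Step (b) uses the chain rule, (F1), and Lemma \ref{lem:predict} with $\tau=1/((1-t)\gamma)\ge1/N$. Step (c) holds because $(1-t)\gamma$ does no better than $\gamma$ in \eqref{eq:H}. Cancel the common term, divide by $t\gamma'$ and let $t\downarrow0$. This gives $(J_{i+1}(\gamma')-x)/\gamma'\le\kappa P_{i+1}/(2\gamma)$. Now maximize over $\gamma'$.
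\end{IEEEproof}

We iterate Lemma \ref{lem:hop} along a run $A=\{a,\ldots,b\}$ of $m$ hops. For $0\le y<2R$ put $f_i(y)=2NH_i(R-y/2)$. By \eqref{eq:ends},
\begin{align}
\sup_{u\ge1}u(y-\log u)\le f_i(y)\le NP_i.\label{eq:f}
\end{align}
The choice $u=1$ gives $f_i(y)\ge y$. We also have $f_i(y)\ge(e^y-1)/e$: for $y\le1$ this follows from $f_i(y)\ge y$, and for $y>1$ we take $u=e^{y-1}$. Since $f_i(0)\ge0$, Lemma \ref{lem:hop} integrates to
\begin{align*}
f_i(y)\ge\frac1{\kappa P_{i+1}}\int_0^yf_{i+1}(z)\,dz.
\end{align*}
Start from either lower bound on $f_b$, integrate $m-1$ times, and use $f_a\le NP_a$. Letting $y\uparrow2R$ and then $R\uparrow C$ gives \eqref{eq:fact} and \eqref{eq:tail} below.

\begin{theorem}\label{th:upper}
For arbitrary gains and every run $A$ of $m$ hops,
\begin{align}
\frac{(2C)^m}{m!}&\le\kappa^{m-1}N\prod_{i\in A}P_i,\label{eq:fact}\\
\sum_{k\ge m}\frac{(2C)^k}{k!}&\le e\,\kappa^{m-1}N\prod_{i\in A}P_i.\label{eq:tail}
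\end{align}
Consequently, with $\beta_m=\kappa(e^2\sqrt m)^{1/m}$,
\begin{align}
C\le\frac m2\,\varphi(\beta_mG_A)=\max_{0<\delta\le1}\frac\delta2\log\Bigl(e^2\sqrt m\,\kappa^mN\prod_{i\in A}\frac{P_i}\delta\Bigr).\label{eq:upper}
\end{align}
\end{theorem}
\begin{IEEEproof}
Only \eqref{eq:upper} remains. Let $y=2C$, and recall that $m!\le e\sqrt m\,(m/e)^m$. If $y\le m$, then \eqref{eq:fact} gives $y/m\le\min\{1,\beta_mG_A/e\}\le\varphi(\beta_mG_A)$.

Now let $y>m$. The left side of \eqref{eq:tail} is $e^y$ times the probability that a Poisson variable of mean $y$ is at least $m$. This probability increases with $y$, so it is at least $e^{-m}m^m/m!\ge1/(e\sqrt m)$. Hence $y/m\le\log(\beta_mG_A)\le\varphi(\beta_mG_A)$. The equality in \eqref{eq:upper} follows from \eqref{eq:phi}.
\end{IEEEproof}

\begin{remark}
For the 2-layer network of \cite{ThaAbb16}, \eqref{eq:fact} gives $C\le\frac12(6\kappa^2N^4r_1r_2r_3)^{1/3}$.
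\end{remark}

\section{Lower bounds on the capacity}
Fix a duty cycle $\delta\in(0,1]$, and put
\begin{align*}
p_i=\frac{P_i}\delta,\qquad\pi(\delta)=\min_A\prod_{i\in A}p_i,
\end{align*}
where the minimum is over all runs.

\subsection{Bursty amplify-and-forward}
We first evaluate the scheme of \cite{Sch01,NieDig13} over $L$ layers. All nodes use the same fraction $\delta$ of the block, at power $1/\delta$. The source input is Gaussian and each relay scales its observation. Let $t_i$ be the variance of an active coordinate of $S_i$. Then $t_1=p_1$ and $S_{i+1}=\sqrt{p_{i+1}/(1+t_i)}\,U_i$. It follows that $1/t_{i+1}\le(1+1/t_i)/p_{i+1}$, and so
\begin{align*}
\frac1{t_i}\le\sum_{a=1}^i\prod_{l=a}^i\frac1{p_l}\le\frac{L+1}{\pi(\delta)}.
\end{align*}
The squared correlation between active coordinates of $S_1$ and $U_{L+1}$ is $\prod_i(1+1/(Nt_i))^{-1}\ge e^{-z}$, where $z=(L+1)^2/(N\pi(\delta))$. The rate is therefore at least
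\begin{align}
-\frac\delta2\log(1-e^{-z})\ge\frac\delta2\log\frac{N\pi(\delta)}{(L+1)^2}.\label{eq:AFrate}
\end{align}

\subsection{A scheme whose loss does not depend on the depth}
Because noise accumulates, \eqref{eq:AFrate} is useless for very large $L$. We remove the noise from a small part of the message at a time. Superposition codes with partial decoding were used for one layer at low SNR by Parvaresh and Etkin \cite{ParEtk12}. Here the decoding of one codeword is spread over many layers.

Write $\pi=\min\{1,\pi(\delta)\}$ and $B=\lceil\log N\rceil+2$, and assume $N\pi\ge4B^8$. Set
\begin{align*}
Q=2B^6,\qquad q=\Bigl\lfloor\log_B\frac{N\pi}{4B^7}\Bigr\rfloor,\qquad\rho=\frac12\log(B-1),\qquad w=\frac\delta{Q(1+3/B)}.
\end{align*}
Note that $1\le q\le q\log B\le B-2$.

\subsubsection*{Streams}
A \emph{stream} of width $v$ occupies $vT$ coordinates of the block. It is created as a sum $F_1+\cdots+F_q$ of $q$ codewords, each carrying $vT\rho$ nats of the message. The word $F_k$ comes from its own random codebook, with i.i.d.\ Gaussian entries of variance $B^{-(k-1)}-B^{-k}$. Distinct streams occupy disjoint coordinates. Relays may move a stream to other coordinates, so only the total width is constrained.

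After $d$ codewords have been removed, the part of $S_i$ belonging to the stream will have the form
\begin{align}
\sqrt{tB^d}\,(F_{d+1}+\cdots+F_q+\Xi),\label{eq:stream}
\end{align}
where $\Xi$ is independent white Gaussian noise of variance at most $B^{-q}$. We verify this variance bound below. We call $t$ the \emph{level} of the stream; it bounds the variance of \eqref{eq:stream}. To deliver level $t^+$ to the next layer, each relay multiplies its observation of the stream by $\sqrt{t^+/(tP_{i+1})}$. This uses power at most $t^+(1+t)/(\delta tp_{i+1})$ per occupied coordinate, and it adds $1/(NtB^d)$ to the variance of $\Xi$.

\subsubsection*{Operation of the relays}
A stream is either closed or open. Layer $i$ treats it as follows.
\begin{itemize}
\item A closed stream is forwarded with $t^+=\min\{1/B,\,p_{i+1}t\}$. The power per coordinate is at most $(1+1/B)/\delta$.
\item If an open stream arrives at level $B^2$, every relay decodes $F_{d+1}$ and subtracts it. This increases $d$ by one and changes the level to $B$. A stream with no codewords left is discarded.
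\item After this step, if it applies, an open stream is forwarded with $t^+=\min\{B^2,\,Bp_{i+1}t\}$. The power per coordinate is at most $B(1+B^2)/\delta<2B^3/\delta$.
\item Data decoded from a stream of width $v$ is at once encoded as a new closed stream of width $v/q$. All relays of the layer send the same signal, scaled to arrive at level $\min\{1,p_{i+1}\}/B$ with $\Xi=0$. The power per coordinate is at most $1/(B\delta)$.
\end{itemize}
The source divides the message into $Q$ classes, numbered $1,\ldots,Q$. It sends each class as one new closed stream of width $w$, in the way just described. A stream created later inherits the class of its data. Each layer $i\ge1$ with $i\equiv k\pmod Q$ opens all arriving streams of class $k$. All levels and decoding times are deterministic.

\subsubsection*{Accumulated noise}
The level of a stream is at least the solution of $u_{i+1}=\min\{1/B,p_{i+1}u_i\}$, started from $1/B$ at the layer that created the stream. Hence every level is at least $\pi/B$.

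An open stream reaches level $B^2$ within $2B$ hops of its opening or of its last decoding. Otherwise the cap $B^2$ is inactive on these hops, and the level after them is at least
\begin{align*}
B^{2B}\pi\cdot\frac\pi B\ge\frac{B^{2B-1}}{N^2}\ge B^2,
\end{align*}
a contradiction. So a stream stays open for at most $2Bq\le2B^2<Q$ hops, and it crosses at most $2Q$ hops in all. Its accumulated noise, including that of the destination, has variance at most $2Q\cdot B/(N\pi)=4B^7/(N\pi)\le B^{-q}$, as required.

\subsubsection*{Power and bandwidth}
On each hop, every part of the message is carried by exactly one remaining codeword. A closed stream still has all $q$ codewords, so the closed streams of a class have total width at most $w$. Its open streams were opened together, so they also have total width at most $w$. On any hop at most $2B^2$ classes have open streams. The average power of a node is therefore strictly less than
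\begin{align*}
\frac1\delta\Bigl(Qw\Bigl(1+\frac1B\Bigr)+2B^2w\cdot2B^3\Bigr)=\frac{Qw}\delta\Bigl(1+\frac3B\Bigr)=1.
\end{align*}
The total width is at most $(Q+2B^2)w<\delta\le1$.

\subsubsection*{Probability of error}
Consider first the system in which all relay decisions are replaced by the correct ones. A decoding relay sees a codeword of power $B^2-B$ in independent Gaussian interference and noise of power at most $B+1$. Since $\frac12\log\frac{B^2+1}{B+1}>\rho$, its error probability tends to zero as $T\to\infty$. The destination decodes the remaining codewords of every stream successively, each at an SNR of at least $B-1$, and $\frac12\log B>\rho$. By the law of large numbers, the probability that some node needs energy more than $T$ also tends to zero.

In the actual system, a node stays silent if it needs energy more than $T$. The two systems agree unless one of the above events occurs, and the number of these events does not depend on $T$. Hence some choice of codebooks has vanishing error probability. Rounding the widths and codebook sizes does not affect the limiting rate, which is
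\begin{align*}
Qwq\rho=\frac\delta2\cdot\frac{q\log(B-1)}{1+3/B}\ge\frac\delta2(q\log B-4)\ge\frac\delta2\log\frac{N\pi}{4e^4B^8}.
\end{align*}
If $N\pi<4B^8$, the last expression is negative and is trivially a lower bound on $C$. Since $4e^4<2^8$, we have proved the following.

\begin{theorem}\label{th:lower}
For arbitrary gains and every $\delta\in(0,1]$,
\begin{align}
C&\ge\frac\delta2\log\frac{N\pi(\delta)}{(L+1)^2},\label{eq:low1}\\
C&\ge\frac\delta2\log\frac{N\min\{1,\pi(\delta)\}}{(2\lceil\log N\rceil+4)^8}.\label{eq:low2}
\end{align}
\end{theorem}

\section{Asymptotic capacity and the gap to the cut-set bound}
\subsection{Balanced networks}
Let all $P_i$ equal $P\le1$. Put $G=PN^{1/D}$, $\delta=\min\{1,G/e\}$ and
\begin{align*}
R^*=\frac D2\varphi(G)=\frac\delta2\log\bigl(N(P/\delta)^D\bigr).
\end{align*}
Note that $\delta\le\min\{1,2R^*/D\}$.

Apply \eqref{eq:upper} to a run of $D$ hops. Since $N\ge D$, we have $\beta_D=1+O(D^{-1}\log2D)$. The function $\varphi$ is concave and $G\varphi'(G)=\delta$. Hence
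\begin{align*}
C\le R^*+\tfrac12D(\beta_D-1)\delta=R^*+O(\delta\log2D).
\end{align*}

For the lower bound there are two cases.
\begin{itemize}
\item If $L+1\le\log N$, then $D=L+1$ and $\delta\ge P$, so $\pi(\delta)=(P/\delta)^D$. Now \eqref{eq:low1} gives $C\ge R^*-\delta\log D$. With duty cycle $\delta/D^2$ it also gives $C\ge R^*/D^2$, because $\pi(\delta/D^2)\ge D^2\pi(\delta)$.
\item If $L+1\ge\log N$, then $D=\lceil\log N\rceil$ and $\delta=G/e\le P$. Thus $\pi(\delta)\ge1$ and $R^*=\delta D/2=\frac P2(\log N+O(1))$. Now \eqref{eq:low2} gives $C\ge R^*-O(\delta\log2D)$. Decoding at every relay also gives $C\ge\frac12\log(1+P)\ge P/4\ge R^*/(2D)$.
\end{itemize}
In each case the first estimate keeps $C/R^*$ away from zero for large $D$, and the second does so for bounded $D$. We have obtained our main result.

\begin{theorem}\label{th:main}
Consider a balanced network with $0<P\le1$, and let $R^*=\frac D2\varphi(PN^{1/D})$. There is an absolute constant $c$ such that, for all $N\ge2$ and $L\ge1$,
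\begin{align*}
|C-R^*|\le c\,\min\Bigl\{1,\frac{R^*}D\Bigr\}\log2D\qquad\text{and}\qquad\frac{R^*}c\le C\le cR^*.
\end{align*}
In particular, $C/R^*\to1$ uniformly in $P$ when $L$ and $N$ tend to infinity in any way. If $L+1\ge\log N$, then $C=\frac P2(\log N+O(\log2D))$, which is \eqref{eq:intro}.
\end{theorem}

\begin{remark}
For fixed $P\ge1$, \eqref{eq:low2} and the cut across one hop give $C\sim\frac12\log N$. So for every fixed $P$ and $L+1\ge\log N$, the balanced network has capacity asymptotic to $\frac12\min\{P,1\}\log N$. Below the threshold $P=1$, capacity is proportional to power to first order.
\end{remark}

\subsection{Comparison with the cut-set bound}
Let $h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. The following estimates extend the evaluations in \cite{NieDig13,ThaAbb16} (see Appendix \ref{ap:cut}).

\begin{lemma}\label{lem:cut}
For every run $\{a,\ldots,b\}$ and integers $k_i\in[1,N]$ with $k_{a-1}=1$ and $k_b=N$,
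\begin{align}
\bar C\le\frac12\sum_{i=a}^b\log\Bigl(1+\frac{P_ik_i}{k_{i-1}}\Bigr).\label{eq:cutup}
\end{align}
For $0<\delta<1$ and $\alpha\ge2$ with $\alpha^3<N$,
\begin{align}
\bar C\ge\frac\delta2\log\frac N{\alpha^3}+\frac12\min_A\sum_{i\in A}\Bigl(h(\delta)+\delta\log\bigl((1-1/\alpha)^3P_i\bigr)\Bigr).\label{eq:cutlow}
\end{align}
\end{lemma}

The ratio $h(\delta)/\delta$ decreases strictly from $\infty$ to $0$ on $(0,1)$. So for $P\in(0,1)$ there is a unique $\bar\delta\in(0,1)$ with $h(\bar\delta)+\bar\delta\log P=0$. Equivalently,
\begin{align*}
\bar\delta/P=(1-\bar\delta)^{-(1-\bar\delta)/\bar\delta}.
\end{align*}
This ratio exceeds $1$, equals $2$ at $P=1/4$, and tends to $e$ as $P\to0$.

\begin{theorem}\label{th:gap}
(i) For balanced networks with fixed $P\in(0,1)$, $L+1\ge\log N$ and $N\to\infty$, we have $\bar C/C\to\bar\delta/P>1$.

(ii) There is an absolute constant $c$ such that, for all $N\ge2$ and $L\ge1$,
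\begin{align*}
\frac Dc-c\le\sup_{r_1,\ldots,r_{L+1}}(\bar C-C)\le cD.
\end{align*}
\end{theorem}
\begin{IEEEproof}
(i) By Theorem \ref{th:main} it suffices to show that $\bar C\sim\frac12\bar\delta\log N$. In \eqref{eq:cutlow} take $\alpha=\log N$, and choose $\delta$ so that the summands vanish. Then $\delta\to\bar\delta$, which gives the lower bound.

For the upper bound let $x=(1-\bar\delta)^{-1/\bar\delta}>e$, so that $\log(1+Px)=\bar\delta\log x$. In \eqref{eq:cutup} take $a=1$, $b=\lceil\log_xN\rceil\le L+1$ and $k_i=\min\{N,\lceil x^i\rceil\}$. Then $k_i/k_{i-1}\le x+x^{1-i}$, so $\bar C\le\frac b2\log(1+Px)+O(1)$, as needed.

(ii) Decoding at every relay achieves $\min_i\frac12\log(1+P_i)$, so $\bar C-C\le\frac12\log N$. Next let the run $\{a,\ldots,b\}$ attain $\pi(1)$, and put $\Pi_i=P_a\cdots P_i$. By minimality, $\Pi_i\le1$ for $a\le i<b$. Use \eqref{eq:cutup} with $k_i=\lceil1/\Pi_i\rceil\le2/\Pi_i$ for these $i$. If this value reaches $N$, set $k_i=N$ and end the run there. Then $P_ik_i/k_{i-1}\le2$ for $i<b$, and the ratio for $i=b$, if present, is at most $N\pi(1)$. Hence
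\begin{align*}
\bar C\le\tfrac12\log(1+N\pi(1))+\tfrac L2\log3.
\end{align*}
Together with $C\ge0$ and \eqref{eq:low1} for $\delta=1$, this gives $\bar C-C=O(L)$. The upper bound follows.

For the lower bound we may assume that $D$ is large. Let $m=\min\{L+1,\lfloor\log_4N\rfloor\}$, which is of order $D$. Take $P_i=N^{-1/m}\le1/4$ for $i\le m$ and $P_i=1$ for $i>m$. By \eqref{eq:upper}, $C\le m/(2e)+O(\log m)$. In \eqref{eq:cutlow} take $\delta=1/2$ and $\alpha=10$. The summands equal $\frac12\log(2.916P_i)$ and are negative exactly for $i\le m$. So
\begin{align*}
\bar C\ge\tfrac m4\log2.916-\tfrac34\log10\ge0.26m-2.
\end{align*}
Since $1/(2e)<0.19$, the claim follows.
\end{IEEEproof}

\subsection{Random gains}
The bounds also meet when the normalized gains are drawn at random and are then fixed and known to all nodes. The proof is in Appendix \ref{ap:random}.

\begin{theorem}\label{th:random}
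Let $P_1,P_2,\ldots$ be i.i.d.\ with a fixed law on a compact subinterval of $(0,\infty)$, and let $M_s=(\E P_1^{-s})^{-1/s}$. Suppose that $N\to\infty$, $L/\log N\to\infty$ and $\log L/\log N\to\theta\in[0,\infty)$. Then, in probability,
\begin{align*}
\frac{2C}{\log N}\to\Delta\triangleq\sup_{s>\theta}\Bigl(1-\frac\theta s\Bigr)\min\{1,M_s\}.
\end{align*}
For $\theta=0$ this is $\Delta=\min\{1,\exp\E\log P_1\}$.
\end{theorem}

Thus, for $\theta=0$, the leading term is set by the geometric mean of the gains. As $\theta\to\infty$, the geometric mean gives way to the smallest possible gain.

\section{Conclusion and future directions}
We determined the asymptotic capacity of balanced symmetric layered networks with weak links, and of deep networks with bounded i.i.d.\ gains. The constant additive gap of the symmetric diamond network persists at each fixed depth, but the worst gap to the cut-set bound grows as $\min\{L,\log N\}$.

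Three questions remain. (1) Up to lower order terms, Theorem \ref{th:upper} optimizes the duty cycle separately for each run, while Theorem \ref{th:lower} uses one duty cycle for all runs. These need not agree for general gain sequences. (2) For $P<1$ we have only bounded the second term in \eqref{eq:intro}. (3) Gains that differ within a hop would require a replacement for Lemma \ref{lem:predict}.

\appendices

\section{Predicting the output of a layer}\label{ap:predict}
We prove Lemma \ref{lem:predict}. It suffices to estimate $\bar X_i$ with mean square error at most $\kappa\tau T$. Put $\epsilon=1/N\le1/2$. If $\tau>1-\epsilon$, then $\kappa\tau\ge1$ and the estimate $0$ suffices.

Assume now that $\epsilon\le\tau\le1-\epsilon$, and let $v=\tau+\epsilon\le1$. Let $\bar g=\frac1N\sum_jg_{ij}$, and let $Z'$ be a further independent standard Gaussian vector. Our estimate is
\begin{align*}
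\hat X=\E_{Z'}\,\bar g\bigl(S_i+\sqrt\tau\,W+\bar Z_i+\sqrt{1-v}\,Z'\bigr),
\end{align*}
which depends only on the two given observations.

Condition on $S_i=s$. For almost every $s$, each map $z\mapsto g_{ij}(s+z)$ is square integrable under the standard Gaussian measure. Expand it in the orthonormal Hermite polynomials $\mathsf h_\nu$, where $\nu$ is a multi-index of total degree $|\nu|$:
\begin{align*}
g_{ij}(s+z)=\sum_\nu c_{j\nu}\mathsf h_\nu(z),\qquad\bar c_\nu=\frac1N\sum_jc_{j\nu},\qquad a_\nu=\frac1N\sum_j\|c_{j\nu}\|^2\ge\|\bar c_\nu\|^2.
\end{align*}
Recall Mehler's formula: if $\xi$ and $\xi'$ are jointly Gaussian standard vectors with cross-covariance $\lambda\mathbf I$, then $\E[\mathsf h_\nu(\xi')|\xi]=\lambda^{|\nu|}\mathsf h_\nu(\xi)$. The vector $\xi=(\sqrt\tau\,W+\bar Z_i)/\sqrt v$ is standard Gaussian, so
\begin{align*}
\hat X=\sum_\nu v^{|\nu|/2}\bar c_\nu\mathsf h_\nu(\xi),\qquad\bar X_i=\frac1N\sum_j\sum_\nu c_{j\nu}\mathsf h_\nu(Z_{ij}).
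\end{align*}
The constant terms agree. The $Z_{ij}$ are independent, and each has cross-covariance $(\epsilon/\sqrt v)\mathbf I$ with $\xi$. Therefore
\begin{align*}
\E\bigl[\|\bar X_i-\hat X\|^2\,\big|\,S_i=s\bigr]=\sum_{\nu\ne0}\Bigl(\epsilon a_\nu+\bigl(v^{|\nu|}-2\epsilon^{|\nu|}\bigr)\|\bar c_\nu\|^2\Bigr).
\end{align*}

A term with $|\nu|=1$ equals $\epsilon a_\nu+(\tau-\epsilon)\|\bar c_\nu\|^2\le\tau a_\nu$. A term with $|\nu|\ge2$ is at most $(\epsilon+v^2)a_\nu$. Moreover,
\begin{align*}
\epsilon+(\tau+\epsilon)^2\le(1+4\epsilon)\tau\qquad(\epsilon\le\tau\le1-\epsilon),
\end{align*}
because the left side is convex in $\tau$ and the inequality holds at both endpoints. The conditional error is thus at most
\begin{align*}
\kappa\tau\sum_\nu a_\nu=\frac{\kappa\tau}N\sum_j\E\bigl[\|X_{ij}\|^2\,\big|\,S_i=s\bigr].
\end{align*}
Averaging over $s$ and using the power constraints completes the proof.

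\section{Evaluating the cut-set bound}\label{ap:cut}
We prove Lemma \ref{lem:cut}. Consider a cut with $k_i$ relays of layer $i$ on the destination side, and put $k_{L+1}=N$. For a single-letter input distribution, let $\sigma_i^2$ be the MMSE of $\bar X_i$ given the inputs of these $k_i$ relays, with $\sigma_0^2=\operatorname{Var}X_0$. By subadditivity of entropy and the Gaussian maximum entropy bound, the value of the cut is at most
\begin{align}
\frac12\sum_{i=1}^{L+1}\log\bigl(1+k_iP_i\sigma_{i-1}^2\bigr).\label{eq:cutvalue}
\end{align}
Equality holds for Gaussian inputs that are independent across layers.

For \eqref{eq:cutup}, fix any input distribution. Put the layers before $a$ on the source side and the layers from $b$ onwards on the destination side. For $a\le i<b$, choose the $k_i$ relays uniformly at random. Only the terms $a\le i\le b$ of \eqref{eq:cutvalue} can be nonzero, and $\sigma_{a-1}^2\le1$. For $a\le i<b$, the sample mean of the chosen inputs estimates $\bar X_i$ with average squared error at most $1/k_i$. By Jensen's inequality, the average value of these cuts is at most the right side of \eqref{eq:cutup}. So is the minimum.

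For \eqref{eq:cutlow}, let $X_0$ and all $\xi_i,\xi_{ij}$ be independent standard Gaussian variables, and take $X_{ij}=(\xi_i+\sqrt\alpha\,\xi_{ij})/\sqrt{1+\alpha}$. Given $k_i$ inputs of layer $i$, the variance of $\xi_i$ is $\alpha/(k_i+\alpha)$. Hence
\begin{align*}
\sigma_i^2=\frac\alpha{1+\alpha}\Bigl(\frac{(N-k_i)^2}{N^2(k_i+\alpha)}+\frac{N-k_i}{N^2}\Bigr)=\frac\alpha{1+\alpha}\cdot\frac{(N-k_i)(N+\alpha)}{N^2(k_i+\alpha)}.
\end{align*}
Put $k_i'=\max\{k_i,\alpha^2\}$. If $k_i<N/\alpha$, it follows that $\sigma_i^2\ge(1-1/\alpha)^3/k_i'$. This also holds for the source, with $k_0=0$.

Given any cut, let $b$ be the first index with $k_b\ge N/\alpha$, and let $a-1$ be the last index before $b$ with $k_{a-1}\le\alpha^2$. Then $k_i=k_i'$ for $a\le i\le b$, and \eqref{eq:cutvalue} is at least
\begin{align*}
\frac12\sum_{i=a}^b\log\Bigl(1+(1-1/\alpha)^3P_i\frac{k_i'}{k_{i-1}'}\Bigr).
\end{align*}
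By concavity of the logarithm, $\log(1+u)\ge h(\delta)+\delta\log u$. Apply this to each term. The ratios $k_i'/k_{i-1}'$ have product $k_b/\alpha^2\ge N/\alpha^3$, which gives \eqref{eq:cutlow}.

\section{Finding the leading term for random gains}\label{ap:random}
We prove Theorem \ref{th:random}. The power mean $M_s$ is continuous and nonincreasing in $s$. Its limits are $M_0=\exp\E\log P_1$ and $M_\infty=\operatorname{ess\,inf}P_1$. This gives the stated value of $\Delta$ for $\theta=0$.

For the lower bound, fix $s>\theta$ and $\eta>0$, and let $\delta=\min\{1,M_s\}$. Then $\E(\delta/P_1)^s\le1$. For each $a$, the products $\prod_{i=a}^b(\delta/P_i)^s$ form a nonnegative supermartingale in $b$. By the maximal inequality, the probability that they ever exceed $N^{\theta+\eta}$ is at most $N^{-\theta-\eta}$. A union bound over $a$ shows that $\pi(\delta)\ge N^{-(\theta+\eta)/s}$ with probability tending to one. By \eqref{eq:low2}, $2C/\log N\ge\delta(1-(\theta+\eta)/s)-o(1)$ on this event. Now let $\eta\downarrow0$ and optimize over $s$.

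For the upper bound we look for an unusually weak run of logarithmic length, as in \cite{ErdRen70}. Let $\mathcal I$ be the Cram\'er rate function of $\log P_1$, and define
\begin{align*}
\mathcal K=\{(\mu,\mu z):\mu>0,\ \mu\,\mathcal I(z)\le\theta\},\qquad\Psi(\delta,\mu,y)=\delta(1+y-\mu\log\delta),
\end{align*}
with $\Psi=0$ at $\delta=0$. The set $\mathcal K$ is convex, because $\mu\,\mathcal I(y/\mu)$ is convex in $(\mu,y)$.

Fix $(\mu,\mu z)\in\mathcal K$ and $\eta\in(0,1)$, and let $m=\lfloor(1-\eta)\mu\log N\rfloor$. With probability tending to one, some run of $m$ hops has $\sum\log P_i\le m(z+\eta)$. Indeed, if $\theta>0$, there are $N^{\theta-o(1)}$ disjoint runs, and by Cram\'er's theorem each succeeds with probability at least $N^{-(1-\eta)\theta-o(1)}$. If $\theta=0$, then $z=\E\log P_1$ and the law of large numbers applies to the first $m$ hops. For such a run, \eqref{eq:upper} gives
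\begin{align*}
\frac{2C}{\log N}\le\max_{0<\delta\le1}\delta\bigl(1+(1-\eta)\mu(z+\eta-\log\delta)\bigr)+o(1).
\end{align*}
Letting $\eta\downarrow0$, we see that $2C/\log N$ is asymptotically bounded in probability by
\begin{align*}
\inf_{\mathcal K}\max_{0\le\delta\le1}\Psi=\max_{0\le\delta\le1}\inf_{\mathcal K}\Psi.
\end{align*}
The equality is Sion's minimax theorem \cite{Sio58}, which applies because $\Psi$ is continuous, concave in $\delta$ on a compact interval, and affine on the convex set $\mathcal K$.

It remains to show that $\inf_{\mathcal K}\Psi\le\Delta$ for each $\delta\in(0,1]$. Note that $(\mu,\mu\log M_0)\in\mathcal K$ for all $\mu>0$.
\begin{itemize}
\item If $\delta>M_0$, let $\mu\to\infty$ along this ray. Then $\Psi\to-\infty$.
\item If $\delta\le M_\infty$, or if $\theta=0$ and $\delta\le M_0$, let $\mu\to0$ along this ray. Then $\Psi\to\delta\le\Delta$.
\item Otherwise $\theta>0$ and $M_\infty<\delta\le M_0$, so $P_1$ is not constant. Let $s$ be the least number with $s\ge\theta$ and $M_s\le\delta$. Let $z=\E[P_1^{-s}\log P_1]/\E P_1^{-s}$ be the tilted mean, for which $\mathcal I(z)=s(\log M_s-z)>0$. Taking $\mu=\theta/\mathcal I(z)$ gives $\Psi(\delta,\mu,\mu z)\le\delta(1-\theta/s)$. This is zero if $s=\theta$. If $s>\theta$, then $\delta=M_s$, so it is at most $\Delta$.
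\end{itemize}
This completes the proof.

\end{document}
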